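# Guessing the Output of a Stationary Binary Time Series with Missing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai showed that the conditional probability of the next value of an unknown stationary binary time series can be estimated consistently along stopping times, provided that every value is observed. We prove that this remains possible when an adversary, reacting to everything revealed so far, decides which values are observed. Let $t_n$ be the $n$th observation time and let $g$ be positive and nondecreasing. A scheme that works whenever $t_n=O(n\,g(\log^*n))$ exists if and only if $\sum_j1/g(j)=\infty$. Slightly beyond this threshold, one nonrandom sequence of observation times defeats all schemes. Our stopping times are randomized, and we prove that they have to be.

## 1 Introduction

The forward estimation problem goes back to Cover [5].

**Question 1** *Can $P(X_t=1\mid X_0,\dots,X_{t-1})$ be estimated from $X_0,\dots,X_{t-1}$ with an error tending to zero almost surely, for every stationary and ergodic binary time series?*

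Bailey [2] proved that it cannot; see also Ryabko [14]. Morvai [8] allowed the forecaster to abstain.

**Question 2** *Can this be done along an infinite sequence of stopping times chosen by the forecaster?*

The main theorem of [8] says that it can, for every stationary binary time series. Morvai and Weiss obtained denser stopping times under a continuity assumption [9, 10], treated countable and real alphabets [11], and showed that a universal scheme cannot eventually forecast at all times on all Markov chains [12]. These schemes rely on the recurrence of blocks in a stationary record.

Suppose now that the weather station is closed on some days. Closures may become more and more frequent, and may depend on earlier readings and forecasts. The record is then no longer stationary, and its initial blocks need never recur.

**Question 3** *Can the conditional probability of the next observation, given all earlier observations, still be estimated along stopping times for every stationary binary time series? How sparse may the observations be?*

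Let $T_0=1$, $T_{j+1}=2^{T_j}$ and $\log^*x=\min\{j:T_j\ge x\}$. Theorem 1 gives a scheme that works whenever the observation times satisfy $t_n=O(n\,g(\log^*n))$ with $\sum1/g(j)=\infty$. This covers all observation sets of positive lower density, and some of density zero. Theorem 2 shows that the condition on $g$ is necessary. Thus $t_n=O(n\log^*n)$ suffices and $t_n=O(n(\log^*n)^{1+\epsilon})$ does not. By Theorem 3 the latter is insufficient even for nonrandom times known in advance. Unlike the scheme of [8], ours tosses coins. Theorem 4 shows that this is unavoidable even if at most $n^{1/4}$ of the first $n$ values are missing.

Anava, Hazan and Zeevi [1] allow arbitrary missing values, but compete with autoregressive predictors instead of estimating the conditional probability. Chandgotia and Weiss [4] study which parts of the past determine the present when the law is known and has zero entropy.

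We borrow three ideas. Prediction through universal coding is due to Ryabko [14]. Forecasting at random times, with errors that telescope over scales, appears in Drucker [6] and in Qiao and Valiant [13]. The cancellation of unknown terms in Theorem 3 is modelled on Jafar's blind interference alignment [7].

## 2 Forward Estimation from an Incomplete Record

Let $X=\{X_t\}_{t\ge0}$ be a stationary binary time series, and write $X_m^n=(X_m,\dots,X_n)$. Intervals of days or digits consist of integers. The forecaster's coins $\xi=(\xi_0,\xi_1,\dots)$ are independent, uniform on the unit interval, and independent of $X$.

A *schedule* is a sequence of measurable rules
$$\delta_t=\delta_t(Z_0^{t-1},\xi_0^{t-1})\in\{0,1\},$$
where the *record* is $Z_t=X_t$ if $\delta_t=1$ and $Z_t=*$ otherwise. The observed days form the set $D=\{t:\delta_t=1\}=\{t_1<t_2<\cdots\}$.

A *scheme* is a sequence of measurable rules $\phi_t(Z_0^{t-1},\xi_0^t)$ whose value is a probability or the word "pass". It is *deterministic* if it does not use $\xi$. Its stopping times $\lambda_1<\lambda_2<\cdots$ are the days of $D$ on which it does not pass, and its estimates are $P_k=\phi_{\lambda_k}$. Thus $P_k$ is issued just before $X_{\lambda_k}$ is seen. The schedule may be tailored to the scheme and to the law of $X$.

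For $z\in\{0,1,*\}^n$, let $[z]$ be the event that $X_0^{n-1}$ agrees with $z$ off the stars. Put $p(z)=P(X_n=1\mid[z])$, with $p(z)=0$ if $[z]$ is null. For fixed $\xi$, the event $\{Z_0^{t-1}=z\}$ is either empty or equal to $[z]$. So the quantity to be estimated is
$$p_t:=p(Z_0^{t-1})=P(X_t=1\mid Z_0^{t-1})=P(X_t=1\mid Z_0^{t-1},\xi).$$
A scheme *succeeds* on a sample path if all $\lambda_k$ are finite and $P_k-p_{\lambda_k}\to0$.

We use two standard facts repeatedly. By Pinsker's inequality, the relative entropy between Bernoulli laws with parameters $a,b$ is at least $2(a-b)^2$. By Lévy's form of the Borel–Cantelli lemma, if $\{\mathcal G_t\}$ is a filtration and $A_t\in\mathcal G_{t+1}$, then almost surely infinitely many $A_t$ occur if and only if $\sum P(A_t\mid\mathcal G_t)=\infty$.

To define the scheme, put $v_0=1$ and fix windows $I_j=[u_j,v_j)$, $j\ge1$, with
$$u_j\ge v_{j-1},\qquad L_j:=v_j-u_j\ge2^{v_{j-1}-1}.\tag{1}$$
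The *standard windows* are $I_j=[T_{j-1},T_j)$.

For $j\ge3$, cut $I_j$ into blocks of length $v_{j-2}$, the last one possibly shorter. If $t$ lies in the block beginning at $u$, its *context* is the word $Z_u^{t-1}$. Let $n(t)$ be the number of earlier observed days of $I_j$ with the same context as $t$. Let $n_1(t)$ be the number of these days with value 1. On day $t\in I_j$ the scheme issues
$$q_t=\frac{n_1(t)+1}{n(t)+2}\qquad\text{if }\xi_t\le1/L_j.\tag{2}$$
In all other cases it passes.

Write $a[1]=a$ and $a[0]=1-a$. The conditional entropies $h_i=H(X_i\mid X_0^{i-1})$ are nonincreasing and lie between $0$ and $\ln2$. The following bound on the cost of forgetting the past is the same for all schedules.

**Lemma 1** *Let $B=[u,u+\ell)$, and put $r_t=p(Z_u^{t-1})$ for $t\in B$. Then*
$$E\sum_{t\in B\cap D}\ln\frac{p_t[X_t]}{r_t[X_t]}\le\sum_{i=0}^{\ell-1}(h_i-h_{u+i}).$$

**Proof.** Fix $\xi$ and condition on $Z_0^{u-1}=z$. Running the schedule through $B$ defines a map $\pi$ from values of $X_B$ to values of $Z_B$. Each nonempty fibre $\pi^{-1}(w)$ is the set of binary words that agree with $w$ off the stars.

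Let $\nu$ be the law of $X_B$, and $\nu_z$ its law given $[z]$. If $Z_B=w$, the chain rule and stationarity give
$$\prod_{t\in B\cap D}p_t[X_t]=\nu_z(\pi^{-1}(w)),\qquad\prod_{t\in B\cap D}r_t[X_t]=\nu(\pi^{-1}(w)).$$
The conditional expectation of the sum is therefore the relative entropy between the images of $\nu_z$ and $\nu$ under $\pi$. This is at most the relative entropy of $\nu_z$ with respect to $\nu$. Averaging over $z$ bounds the expectation by the mutual information
$$\mathrm I(X_B;Z_0^{u-1})\le\mathrm I(X_B;X_0^{u-1})=\sum_{i<\ell}(h_i-h_{u+i}).$$
Finally, integrate over $\xi$. ∎

**Theorem 1** *For every stationary binary time series and every schedule, the scheme (2) satisfies*
$$E\sum_{k:\,\lambda_k<\infty}(P_k-p_{\lambda_k})^2\le110.\tag{3}$$
*It succeeds almost surely on the event*
$$\sum_j|D\cap I_j|/L_j=\infty.\tag{4}$$
*For the standard windows, (4) holds whenever $t_n=O(n\,g(\log^*n))$ for some positive nondecreasing $g$ with $\sum_j1/g(j)=\infty$.*

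**Proof.** Fix $j\ge3$ and define $r_t$ on each block of $I_j$ as in Lemma 1. Then $r_t$ depends only on the context of $t$.

Suppose a context occurs on $n$ observed days of $I_j$, of which $n_1$ have value 1. The product of $q_t[X_t]$ over these days is
$$\frac1{(n+1)\binom n{n_1}}\ge\frac{r^{n_1}(1-r)^{n-n_1}}{n+1}\qquad(0\le r\le1).$$
There are at most $3^{v_{j-2}}$ contexts, so
$$\sum_{t\in I_j\cap D}\ln\frac{r_t[X_t]}{q_t[X_t]}\le3^{v_{j-2}}\ln(L_j+1).$$

For a block of length $\ell$ in $I_j$, the bound of Lemma 1 is at most $v_{j-3}+\ell(h_{v_{j-3}}-h_{v_j})$. There are at most $2L_j/v_{j-2}$ blocks. Adding the two estimates and applying Pinsker's inequality given $(Z_0^{t-1},\xi)$, we obtain
$$\frac2{L_j}E\sum_{t\in I_j}\delta_t(q_t-p_t)^2\le\frac{2v_{j-3}}{v_{j-2}}+(h_{v_{j-3}}-h_{v_j})+\frac{3^{v_{j-2}}\ln(L_j+1)}{L_j}.\tag{5}$$

By (1), the first term on the right is at most $4v2^{-v}$ with $v=v_{j-3}$. The third is at most $8v^32^{-v}$ with $v=v_{j-1}$. The middle terms telescope. Hence the right sides sum to at most $8+3\ln2+208<220$. Since $\xi_t$ is independent of $\delta_t(q_t-p_t)^2$, the left sides sum to twice the expectation in (3). This proves (3).

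By Lévy's lemma, all $\lambda_k$ are almost surely finite on the event (4). There (3) implies success.

For the last assertion, suppose $t_n\le Cn\,g(\log^*n)$ with $C\ge1/g(0)$. The first $n$ with $t_n\ge T_j$ satisfies $n\ge T_j/(Cg(j))$, because either $n>T_j$ or $\log^*n\le j$. Therefore
$$\frac{|D\cap I_j|}{L_j}\ge\frac1{Cg(j)}-\frac{T_{j-1}+1}{T_j},$$
and (4) follows. ∎

If $D$ is nonrandom and known, positive upper Banach density is enough, since the windows can be placed where $D$ is dense. One may also run Morvai's scheme until the first value is missing and use (2) from then on. The combined scheme succeeds almost surely on (4) and coincides with that of [8] on a complete record.

## 3 The Growth Rate of the Observation Times

The counterexamples are of the classical Toeplitz and Morse types. Let $\omega$ be a random 2-adic integer with independent fair binary digits, numbered from 0. The map $\omega\mapsto\omega+1$ is measure preserving and ergodic.

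A *table* is a finite array of independent random bits, fair unless stated otherwise. Tables are independent of each other, of $\omega$ and of $\xi$. Bits are added modulo 2. Each counterexample is obtained by fixing the tables, and $p_t$ refers to the law of the resulting series. Throughout this section $g$ is positive and nondecreasing, and $N_j=T_j^2$.

We need a simple instance of the merging of opinions of Blackwell and Dubins [3].

**Lemma 2** *Suppose the schedule does not use $\xi$. Let $\zeta$ be a random variable with finitely many values. Let $\hat X_t$ be a function of $(\zeta,Z_0^{t-1})$ that almost surely either is undefined or equals $X_t$. Then almost surely $p_t-X_t\to0$ along the days of $D$ on which $\hat X_t$ is defined.*

**Proof.** Put $p'_t=P(X_t=1\mid Z_0^{t-1},\zeta)$. By Pinsker's inequality and the chain rule,
$$2E\sum_t\delta_t(p'_t-p_t)^2\le\sum_t\mathrm I(\zeta;Z_t\mid Z_0^{t-1})\le H(\zeta)<\infty.$$
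Where $\hat X_t$ is defined, $p'_t=X_t$. ∎

**Theorem 2** *There is a scheme that succeeds almost surely for all stationary binary time series and all schedules with $t_n=O(n\,g(\log^*n))$ if and only if*
$$\sum_j1/g(j)=\infty.$$
*If the sum converges, then for every scheme there are such a schedule and an ergodic series for which, with positive probability,*
$$\text{some }\lambda_k\text{ is infinite,}\quad\text{or}\quad\limsup_k|P_k-p_{\lambda_k}|\ge1/2.\tag{6}$$

**Proof.** Sufficiency is Theorem 1. Suppose the sum converges. Replacing $g(j)$ by $\min(g(j),j^2)$ for large $j$, we may assume $g(j)\le j^2$.

Let $m_j$ be the largest power of two not exceeding $g(j)$. Take $j_0$ so large that $\sum_{j\ge j_0}1/m_j\le1$ and $2m_j\le T_j$ for $j\ge j_0$. Since $m_j$ divides $m_{j+1}$, we can successively choose disjoint residue classes $\Lambda_j$ modulo $m_j$ in the 2-adic integers, for $j\ge j_0$.

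Let $W_j$ be a table indexed by residues modulo $N_j$. For $s\in\Lambda_j$ put $i=\lfloor(s\bmod N_j)/m_j\rfloor$, and call $s$ a *message point* if $i<2T_j$. Define
$$F(s)=\begin{cases}W_j(s)+\text{digit }i\text{ of }\lfloor s/N_j\rfloor&\text{at message points},\\W_j(s)&\text{at other points of }\Lambda_j.\end{cases}$$
Put $F=0$ outside $\bigcup\Lambda_j$. For fixed tables, $X_t=F(\omega+t)$ is stationary and ergodic.

Divide time into consecutive stages $j=j_0,j_0+1,\dots$ of lengths $N_j$. The schedule enters stage $j$ with a guess $\hat\omega_j$ for $\omega\bmod N_j$, starting from $\hat\omega_{j_0}=0$. In that stage it observes the days with $\hat\omega_j+t\in\Lambda_j$.

Suppose the guess is right, and put $y=\lfloor\omega/N_j\rfloor$. For each $i<2T_j$, subtracting $W_j$ from the appropriate observation reveals digit $i$ of $y+c_i$, where $c_i$ is a known integer. By induction on $i$, this determines $y$ modulo $2^{2T_j}=N_{j+1}$, and hence $\omega\bmod N_{j+1}$. The schedule always computes $\hat\omega_{j+1}$ in this way. All its guesses are right on the event $A=\{\omega\equiv0\bmod N_{j_0}\}$, which has positive probability.

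On every path, if $t_n$ lies in stage $j>j_0$, then $t_n\le2m_jn$ and $n\ge N_{j-1}/m_{j-1}>T_{j-1}$. Thus $t_n\le2n\,g(\log^*n)$.

Now let the tables be random and condition on $A$. No table entry is observed twice, so the successive observed values are fair coin tosses independent of $\omega$. The observation days through stage $j$ depend only on $\omega\bmod m_j$.

Let $\sigma_j$ be the first forecast day in stage $j$, if there is one. It is a function of these tosses, of $\xi$ and of $\omega\bmod m_j$. Once $m_j\ge N_{j_0}$, the probability that $\sigma_j$ exists and $\omega+\sigma_j$ is a message point is therefore at most
$$2T_jm_j/N_j=2m_j/T_j.$$
This is summable, so almost surely only finitely many $\omega+\sigma_j$ are message points. Also, by Lévy's lemma, if there are infinitely many forecasts then almost surely $|\phi_{\sigma_j}-X_{\sigma_j}|\ge1/2$ infinitely often.

Fix tables for which both statements hold almost surely on $A$. On $A$, we have $X_t=W_j(\hat\omega_j+t)$ on each observed day of stage $j$ that carries no message. Lemma 2 with $\zeta=1_A$ gives $p_{\sigma_j}-X_{\sigma_j}\to0$ there. Hence (6) holds almost surely on $A$. ∎

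That schedule steers towards the difficult days. At a very small cost in density, steering can be dispensed with. The next theorem applies, for example, to $g(j)=(j+1)^{1+\epsilon}$.

**Theorem 3** *Suppose that $\sum_j2^{(\log^*j)^2}/g(j)<\infty$. There is a nonrandom set $D$ with $t_n=O(n\,g(\log^*n))$ such that, for every scheme, (6) holds almost surely for some stationary and ergodic binary time series.*

**Proof.** With random tables, the observations will be fair coin tosses. With known tables, each observation will be determined by earlier ones with probability tending to one.

*Step 1. Parameters.* Again assume $g(j)\le j^2$. All stage indices are at least $j_0$, which is taken large enough for the estimates below.

Put $b_j=\log^*j$, and call $j$ *special* if it is one of the numbers $T_m$. Let $f_j=b_j$ for special $j$, and $f_j=\lfloor\log_2g(j)\rfloor-b_j^2$ otherwise. Then $\sum2^{-f_j}<\infty$, and we may assume $f_j\ge4$, $b_j\ge3$ and $2^{b_j^2}\le g(j)$. Define
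$$a_{j_0-1}=j_0,\qquad a_j=a_{j-1}+f_j,\qquad F_j=[a_{j-1},a_j),\qquad Q_j=2^{a_j}.$$

Let $j^+$ be the least special index greater than $j$, and put $M_j=Q_{j^+}$. Since $j^+\le2^j$ and $a_i\le i^2$,
$$M_j\le2^{4^j}\le T_j/12.\tag{7}$$
In particular $Q_j$ divides $M_j$, which divides $N_j$.

Define the set of digit positions
$$K_j=[0,b_j)\cup F_j\cup\bigcup_{i\le j,\ i\text{ special}}F_i.$$
The first and last parts together have at most $b_j+b_j(b_j+1)/2\le b_j^2$ elements, so $2^{|K_j|}\le g(j)$. Let $B_j$ be the set of integers in $[0,Q_j)$ whose digits in $K_j$ vanish. Its elements are even and less than $Q_{j-1}\le Q_j/16$, and $|B_j|\ge Q_j/g(j)$.

*Step 2. The set $D$.* Stage $j$ is now $[N_j,N_{j+1})$, divided into periods of length $Q_j$. A day $t$ of this stage has *level* $\kappa$ and *position* $x$ given by
$$\kappa=\min\big(\lfloor(t-N_j)/M_j\rfloor,\ Q_{j-1}/2\big),\qquad x=(t\bmod Q_j)-Q_j/2.$$
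The day belongs to $D$ if it is of one of three kinds:

- an *anchor*, if $t\bmod Q_j\ge Q_j-4$;
- a *scout*, if $x\in\{2\kappa-3,2\kappa-1\}$;
- a *bulk day*, if $x\in B_j$ and $x<2\kappa$.

Bulk days supply the density. Anchors and scouts will make the first observations at a new position predictable too.

By (7), the last level is reached by day $2N_j$. From then on, each period of the stage contains at least $Q_j/g(j)$ days of $D$. Let $t_n$ lie in stage $j>j_0$. Count the days of stage $j$ if $t_n\ge4N_j$, and those of stage $j-1$ otherwise. This gives
$$n\ge\frac{t_n}{8g(j)}\ge T_j.$$
Hence $t_n\le8n\,g(\log^*n)$.

*Step 3. The series.* Write $2N_{j+1}=2^{n_j}$. Let $W_j(s)$ be a table indexed by the digits of $s$ in $[0,n_j)\setminus K_j$. Let $U_j(s)$ be a table indexed by the digits in $\{0,1\}\cup[a_j-3,n_j)$. Put $Y_j=W_j+U_j$.

Take further independent fair bits $X_0,\dots,X_3$. With $\bar t=t\bmod4$, define
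$$X_t=X_{\bar t}+\sum_j\big[Y_j(\omega+t)+Y_j(\omega+\bar t)\big].\tag{8}$$
Almost surely, $\omega+t$ and $\omega+\bar t$ differ in finitely many digits, and they agree in digits 0 and 1. Since $a_j,b_j\to\infty$, only finitely many brackets are nonzero.

The bit $X_{t+4}+X_t$ is a fixed function of $\omega+t$ and the tables. So for almost every choice of tables, the series is generated by the measure preserving map
$$(\omega,X_0^3)\mapsto(\omega+1,X_1^4).\tag{9}$$

*Step 4. Given $\omega$, the values $X_t$, $t\in D$, are independent fair bits.* Order $D$ stage by stage, with the bulk days first within each stage. Assign the entry $W_j(\omega+t)$ to a bulk day $t$ of stage $j$. Assign $U_j(\omega+t)$ to an anchor or scout.

By (8), it suffices to show that the assigned entry is addressed by no day below $N_j$ and by no day earlier in this order. Each $X_t$ then contains a fair bit absent from all its predecessors.

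Let $t,t'\in[0,N_{j+1})$. If they address the same entry of $W_j$, then $|t-t'|<Q_j$. A bulk day has level at least 1, so it is not this close to any day below $N_j$. Two distinct bulk days of stage $j$ have the same digits in $K_j$. Their lowest differing digit thus lies in $[0,n_j)\setminus K_j$, and it remains the lowest differing digit after adding $\omega$. So they address different entries.

If $t,t'$ address the same entry of $U_j$, then $|t-t'|<Q_j/8$ and $t\equiv t'\bmod4$. No day below $N_j$ is this close to an anchor or scout of stage $j$. Within this distance, an anchor has as neighbours in $D$ only the other three anchors of its period. A scout, which is odd, has only bulk days, which are even, and the scout at distance 2. None of these neighbours has the same residue modulo 4.

*Step 5. Parity checks.* For each $t\in D$ in stage $j>j_0$, we construct a nonrandom set $C\subset D\cap[0,t]$ containing $t$, and an event $G_t$ depending only on $\omega\bmod M_j$. On $G_t$ we will have
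$$\sum_{u\in C}X_u=\sum_{u\in C}\sum_{i\le j}Y_i(\omega+u),\tag{10}$$
and moreover
$$1-P(G_t)\le8\cdot2^{-b_j}+8\sum_{i>j}2^{-f_i}\longrightarrow0.\tag{11}$$
By (8), identity (10) holds if $C$ meets each residue class modulo 4 in an even number of days and, for every $l>j$, both $W_l$ and $U_l$ sum to zero over $\omega+C$.

For any day $t\ge M_j$, consider the cube
$$C(t,j)=\Big\{t-\sum_{i\in A}Q_{i-1}:A\subset(j,j^+]\Big\}.$$
Its points lie in $(t-M_j,t]$ and are congruent to $t$ modulo $Q_j$. Call the cube *good* if, for every $i\in(j,j^+]$, the digits of $\omega+t$ in $[a_{i-1},a_i-3)$ are not all zero. This fails with probability at most $8\sum_{i>j}2^{-f_i}$.

In a good cube, subtracting $Q_{i-1}$ changes only digits in $[a_{i-1},a_i-3)$. Pair the points whose sets $A$ differ only in $i$. The pairing with $i=\min(l,j^+)$ cancels $W_l$, because $F_i\subset K_l$. The pairing with $i=j+1$ cancels $U_l$. So (10) holds for every good cube.

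Now let $t\in D$ be in stage $j$. We have $C(t,j)\subset D$ in the following cases.

- If $t$ is an anchor, the cube consists of anchors of stages $j$ and $j-1$.
- If $t$ is a scout of level 0, the cube consists of such scouts and of anchors of stage $j-1$.
- If $t$ has level $\kappa\ge1$ and position at most $2\kappa-3$, this position was already observed throughout level $\kappa-1$.

In these cases take $C=C(t,j)$, and let $G_t$ be the event that it is good.

The remaining days have level $\kappa\ge1$ and position $2\kappa-2$ or $2\kappa-1$. Let $t'\in\{t-1,t-2\}$ be the scout at position $2\kappa-3$. Among the anchors of the preceding period, choose $w\equiv t$ and $w'\equiv t'$ modulo 4. Take $C=\{t,t',w,w'\}$.

Let $G_t$ require that $\omega+t$ and $\omega+\max(w,w')$ each have a nonzero digit in $[2,b_j)$, and that $\omega+t$ have a nonzero digit in $[a_j,a_{j+1}-3)$. On $G_t$, for $l>j$, the table $W_l$ cancels in the pairs $\{t,t'\}$ and $\{w,w'\}$. The table $U_l$ cancels in the pairs $\{t,w\}$ and $\{t',w'\}$. Thus (10) and (11) hold here too.

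*Step 6. Recovering $\omega$.* Let $j>j_0$. Suppose we know the tables, $\omega\bmod2N_j$ and the record before day $N_j$. We give a procedure that either returns $\omega\bmod2N_{j+1}$ or reports failure.

Cut $[N_j/2,N_j)$ into $L=N_j/(4M_j)\ge3T_j$ intervals of length $2M_j$. In the second half of each, take the first $t\equiv-1\bmod Q_j$ for which $C(t,j)$ is good. Such a day exists, because the digits of $\omega+t$ in $[a_j,a_{j^+})$ run through all values. The resulting $L$ cubes are disjoint and consist of anchors of stage $j-1$.

The terms of (10) with $i<j$ are known, so we can compute
$$V(\omega)=\Big(\sum_{u\in C}Y_j(\omega+u)\Big)_C\in\{0,1\}^L.$$
Consider the at most $2^{2T_j}$ residues $\omega'$ modulo $2N_{j+1}$ that agree with $\omega$ modulo $2N_j$. If exactly one satisfies $V(\omega')=V(\omega)$, return it. Otherwise report failure.

As $\omega'$ ranges over these residues and $u$ over the cubes, the numbers $\omega'+u$ are distinct modulo $2N_{j+1}$ and congruent modulo $Q_j$. They therefore address distinct entries of $U_j$. Given $\omega$, the vectors $V(\omega')$ are thus independent and uniform. The failure probability is at most $2^{2T_j-L}\le2^{-T_j}$, so almost surely only finitely many $j$ give failure.

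*Step 7. Conclusion.* Fix a scheme. By Step 4, its stopping times are independent of $\omega$. By (11), the probability that $\lambda_k$ is finite and $G_{\lambda_k}$ fails tends to zero. Choose $k_1<k_2<\cdots$ along which these probabilities are summable.

By Step 4 and Lévy's lemma, the following holds almost surely on the event that all $\lambda_k$ are finite:
$$G_{\lambda_{k_r}}\text{ occurs and }|P_{k_r}-X_{\lambda_{k_r}}|\ge1/2\quad\text{for infinitely many }r.\tag{12}$$
Fix the tables and an ergodic component of (9) under which this statement and the conclusions of Steps 5 and 6 hold almost surely. Almost every choice will do. This defines a stationary and ergodic series.

For each $i>j_0$, apply Lemma 2 with $\zeta=\omega\bmod2N_i$. For $t\in D$ in stage $j\ge i$, run Step 6 successively for $i,\dots,j$. If no failure is reported and $G_t$ occurs, then (10) determines $X_t$ from the earlier record. This defines $\hat X_t$.

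On almost every path there is an $i$ from which on no failure occurs. Hence almost surely $p_t-X_t\to0$ along the days of $D$ for which $G_t$ occurs. With (12), this gives (6). ∎

## 4 The Need for Randomized Stopping Times

An adversary can foresee the decisions of a deterministic scheme and hide the days on which it would be accurate.

**Theorem 4** *For every deterministic scheme there are a stationary and ergodic binary time series and a schedule with the following properties. For all $n$, at most $n^{1/4}$ of the first $n$ days are hidden. Almost surely, either some $\lambda_k$ is infinite or $|P_k-p_{\lambda_k}|\ge1/4$ infinitely often.*

**Proof.** For $j\ge1$, let $S_j$ be a table indexed by residues modulo $R_j=2^{2^j}$, whose entries equal 1 with probability $\epsilon_j=64^{-j}$. Put
$$X_t=\sum_jS_j(\omega+t).$$
For almost all tables this is almost surely a finite sum, and it defines a stationary and ergodic series.

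Call day $t$ *affordable* if at most $(t+1)^{1/4}-1$ earlier days were hidden. A *blocking schedule* hides only affordable days, follows a prescribed pattern for a finite time, and afterwards hides every affordable day on which $\phi_t$ is not "pass". There are countably many blocking schedules, and they do not depend on the tables. Fix one and let the tables be random.

Let $\mathcal G_t$ be generated by $\omega$ and all $S_j(\omega+s)$ with $s<t$. Both $\delta_t$ and $\phi_t$ are $\mathcal G_t$-measurable. The entries $S_j(\omega+t)$ with $R_j>t$ are independent of $\mathcal G_t$.

We first prove that
$$E\sum_t(1-\delta_t)|p_t-X_t|<\infty.\tag{13}$$
Let $n$ be a large power of two, and let $J$ be the largest index with $\epsilon_J\ge n^{-1/2}$. Then $2n\le R_J\le2^{n^{1/12}}$. Put $F=S_1+\dots+S_J$, and associate the word $(F(w+t))_{0\le t<n}$ with each residue $w$ modulo $R_J$.

For $w\ne w'$, each pair of residues $\{w+t,w'+t\}$, $t<n$, meets at most two of the others. So at least $n/3$ of these pairs are disjoint. Given $S_1,\dots,S_{J-1}$, the two words differ at the corresponding places independently, each time with probability at least $\epsilon_J$. Also, given $\omega$, the events $\{X_t\ne F(\omega+t)\}$, $t<n$, are independent and have probability at most $\epsilon_J/63$.

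By Chernoff's bounds and a union bound over $w,w'$, the following hold outside an event of probability $O(e^{-c\sqrt n})$, for some $c>0$:

- the words of any two distinct residues differ in at least $\epsilon_Jn/6$ places;
- $X_0^{n-1}$ differs from the word of $\omega$ in at most $\epsilon_Jn/24$ places.

At most $n^{1/4}\le\epsilon_Jn/24$ places are hidden. Let $\hat w$ be a residue whose word is nearest to the record on the observed places. Outside the exceptional event, $\hat w=\omega\bmod R_J$.

Put $\hat X_t=F(\hat w+t)$ for $t\in[n,2n)$. Conditioning on $\mathcal G_t$ gives
$$E\sum_{n\le t<2n}(1-\delta_t)1_{\{\hat X_t\ne X_t\}}\le(2n)^{1/4}\epsilon_J/63+O(ne^{-c\sqrt n})=O(n^{-1/4}).$$
Given the tables and $Z_0^{t-1}$, the probability of $\hat X_t\ne X_t$ is $|p_t-\hat X_t|$. Summing over powers of two and using the triangle inequality proves (13).

Next, for $t\ge4$, consider the first $j$ with $R_j>t$. Its table shows that each value of $X_t$ has probability at least $(2\log_2t)^{-6}$ given $\mathcal G_t$. If infinitely many days are unaffordable, these bounds have infinite sum over the hidden days. Lévy's lemma then gives $|\phi_t-X_t|\ge1/2$ on infinitely many hidden days. With (13), we obtain almost surely:

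(A) If infinitely many days are unaffordable, then $|\phi_t-p_t|\ge1/4$ on infinitely many hidden days.

Fix tables for which (A) holds almost surely for all blocking schedules. Our schedule hides day $t$ exactly when it is affordable, $\phi_t$ is not "pass", and $|\phi_t-p_t|<1/4$.

Consider a path with infinitely many forecasts, of which only finitely many have error at least $1/4$. On this path the record coincides with that of some blocking schedule, and every late forecast day is unaffordable. Yet every hidden day has $|\phi_t-p_t|<1/4$. By (A), such paths have probability zero. ∎

We do not know whether randomization is needed for a nonrandom set $D$ of positive density, or whether the factor $2^{(\log^*j)^2}$ in Theorem 3 can be removed.

## 5 Guessing the Output from an Incomplete Record

The guessing theorem of [8] extends as well. For the scheme (2), let $\bar X_k=1_{\{P_k\ge1/2\}}$. Let $X_k^*=1_{\{p_{\lambda_k}\ge1/2\}}$ be the Bayes guess based on the record. Given the record and the coins, these guesses are correct with probabilities $p_{\lambda_k}[\bar X_k]$ and $p_{\lambda_k}[X_k^*]$.

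**Theorem 5** *For every stationary binary time series and every schedule, almost surely on the event (4),*
$$p_{\lambda_k}[X_k^*]-p_{\lambda_k}[\bar X_k]\to0\qquad\text{and}\qquad\frac1n\sum_{k=1}^n\big(1_{\{X_k^*=X_{\lambda_k}\}}-1_{\{\bar X_k=X_{\lambda_k}\}}\big)\to0.$$

**Proof.** The first difference is zero when the guesses agree. Otherwise it equals $|2p_{\lambda_k}-1|\le2|P_k-p_{\lambda_k}|$. It therefore tends to zero by Theorem 1.

Subtract this difference from the $k$th summand of the average, and set the result to zero if $\lambda_k=\infty$. The terms obtained are bounded martingale differences, so their averages tend to zero almost surely. The second limit follows. ∎
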